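# Sharp Comparisons of Supervised and Unsupervised Low-Rank Projections

Claude

*Autonomous unpublished manuscript*

**Linear Optimal Low-rank projection (LOL) reduces labeled data to the span of the class mean differences and a few eigenvectors of the within-class covariance. Its advantage over principal components analysis (PCA) has been proved only for two classes under additional conditions, and the multi-class comparison was left open. We show that for two Gaussian classes with a common covariance no condition is needed: LOL is strictly better than PCA of the same dimension, unless PCA already loses nothing. For three or more classes this fails, and PCA can have unboundedly more Chernoff information. Nevertheless, LOL with $d-1$ eigenvectors explains at least 97.52…% as much variance of every function of the label as $d$ principal components do, and we determine this constant exactly. Both guarantees extend to the projections computed from $n$ samples, for every covariance and every number of features. For two classes the error term is optimal up to an absolute constant.**

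When features outnumber samples, one usually projects the data before training a classifier. PCA keeps the directions of largest pooled variance, which need not separate the classes [1]. Vogelstein et al. [2] proposed LOL as a supervised alternative with the same computational cost. They compared projections by the Chernoff information between the projected classes. For two Gaussian classes with a common covariance, their Theorem 1 shows that LOL is never worse than the projection onto the leading within-class eigenvectors, which they call reduced-rank linear discriminant analysis (rrLDA).

Their comparison with PCA leaves three gaps. First, their Theorem 2 gives a formula for the difference between LOL and PCA, but not its sign. Their Proposition 1 obtains the sign for a block-diagonal covariance with a large eigengap and a sparse random mean difference, where PCA retains no information at all. Second, their Remark 3 poses the case of more than two classes as an open problem. Third, their finite-sample corollary assumes a sparse spiked covariance and a strict population advantage. It uses a specially chosen eigenvector estimator and gives no rate. We address all three gaps.

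### The Geometric Reason that LOL Wins

Take a vector in the PCA subspace and project it orthogonally onto the LOL subspace. The discarded part is orthogonal to every mean difference, so the separation between the projected means does not change. Only the variance can change.

For two classes, the best PCA vector overweights the noisier of the coordinates that lie beyond the eigenvectors LOL keeps. Projection replaces those weights by their average, and this lowers the variance. With more classes, several mean differences interact and projection can raise the pooled variance, but by less than 2.54%.

### When Does LOL Beat PCA?

Besides Chernoff information we use $R^2$, the fraction of the variance of a function of the label that is explained by linear regression on the projected data. For two classes, $R^2$ is an increasing function of the Chernoff information.

> **Main Theoretical Result.** *Consider $C$ Gaussian classes with an arbitrary common covariance. Compare LOL using $d-1$ eigenvectors with PCA using $d$ components.*
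>
> 1. *If $C=2$, LOL has strictly larger Chernoff information and strictly smaller Bayes error than PCA, unless both are lossless.*
> 2. *For every $C$, LOL is at least as good as rrLDA, and its $R^2$ is at least $\rho=0.97525\ldots$ times that of PCA.*
> 3. *For every $C\ge3$ and $d\ge2$, the constant $\rho$ is optimal, and no positive constant works for Chernoff information. Giving LOL any fixed number of further eigenvectors does not help.*
> 4. *The $R^2$ comparisons with PCA hold for the sample projections, up to an error that depends on the covariance only through an effective dimension.*

For two classes, both projections have dimension at most $d$. For $C$ classes, LOL has up to $C-2$ more dimensions than PCA. This allowance is necessary, since with fewer than $d-1$ eigenvectors LOL has no guarantee at all. Appendix C contains the formal statements (Theorems 1–5) and their proofs.

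### How Many Samples Are Needed?

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the within-class eigenvalues, and set

$$r_d=\sum_j\min(1,\lambda_j/\lambda_d),\qquad s_d=\sum_j\min(1,\lambda_j/\lambda_d)^2 .$$

For two classes, the expected $R^2$ of sample LOL falls short of that of sample PCA by at most a constant times $\min\{r_d/n,\sqrt{s_d/n}\}$. No sparsity, eigengap or signal strength is assumed. If $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$ and $d=o(n)$, the bound vanishes however many features there are.

Some dependence on $n$ is unavoidable. We give models with $r_d\asymp s_d$ in which sample PCA wins by order $r_d/n$. Thus the condition $s_d=o(n)$ cannot be relaxed to $s_d\le cn$ for any $c>0$.

## Discussion

The closest earlier work is [2], from which we take the method and the Chernoff criterion. Our multi-class comparison with rrLDA is a direct consequence of their two-class theorem. De Jong [3] proved that partial least squares fits a scalar response at least as well as principal component regression with equally many components. The first partial least squares direction is the mean difference, so his theorem contains the case $d=1$ of our two-class inequality. For $d\ge2$ it concerns a Krylov subspace, which differs from the LOL subspace.

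Niu, Hao and Dong [4] apply PCA after reweighting the between-class covariance. They prove that this is lossless when the trailing eigenvalues are equal. Theorem 1 shows that, for two classes, LOL dominates their entire family for every covariance. Other analyses of classification with principal components assume factor or spiked models [5, 6]. Fisher's directions are lossless when the parameters are known, as Chen and Kortje [7] note in comparing them with LOL, but these directions require the inverse covariance.

Our proofs borrow the classical eigenvector formula for a rank-one update [8] and the concentration inequality of [9]. They also use the observation that many weak features add nearly a multiple of the identity to the Gram matrix. This is familiar from work on benign overfitting [10] and principal component regression [11, 12].

Like the theory in [2], our results measure the information in the embedding. They do not include the error of training a classifier afterwards. We do not claim that the finite-sample rate for $C\ge3$ is optimal, and we do not treat unequal covariances.

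## A. Theoretical Background

Let $Y\in\{0,\dots,C-1\}$ have probabilities $\pi_c>0$. Given $Y=c$, let $x\sim\mathcal N(\mu_c,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. Write

$$\delta_{cc'}=\mu_c-\mu_{c'},\qquad B=\operatorname{Cov}(\mu_Y)=\tfrac12\sum_{c,c'}\pi_c\pi_{c'}\delta_{cc'}\delta_{cc'}^\top,\qquad T=\Sigma+B .$$

The range $M$ of $B$ is the span of the mean differences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

For a subspace $W$, define

$$J_W(\delta)=\max_{0\ne w\in W}\frac{(w^\top\delta)^2}{w^\top\Sigma w}.$$

After projection onto $W$, the Chernoff information between two classes is $\mathrm{Ch}_{cc'}(W)=J_W(\delta_{cc'})/8$. The multi-class Chernoff information is $\mathrm{Ch}(W)=\min_{c\ne c'}\mathrm{Ch}_{cc'}(W)$; see [2, Appendix D]. For two classes, the Bayes error after projection is a strictly decreasing function of $\mathrm{Ch}(W)$. We call $W$ *lossless* if $\mathrm{Ch}(W)=\mathrm{Ch}(\mathbb R^p)$.

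A *contrast* is a function $f$ with $\mathbb Ef(Y)=0$ and $\mathbb Ef(Y)^2=1$. Put $m=\mathbb E[f(Y)x]\in M$ and

$$\ell(w)=\mathbb E\big(f(Y)-w^\top(x-\mathbb Ex)\big)^2=1-2m^\top w+w^\top Tw .$$

Then

$$R_f^2(W)=1-\min_{w\in W}\ell(w)=\max_{0\neq w\in W}\frac{(m^\top w)^2}{w^\top Tw}.\tag{1}$$

Every nonzero vector $By\in M$ is proportional to such an $m$: standardize the function $c\mapsto y^\top\mu_c$.

For two classes the contrast is unique up to sign, and we omit it from the notation. In this case $m=\sqrt{\pi_0\pi_1}\,\delta_{10}$ and $B=mm^\top$, so

$$R^2(W)=\frac{8\pi_0\pi_1\mathrm{Ch}(W)}{1+8\pi_0\pi_1\mathrm{Ch}(W)}.$$

## B. Formal Definition of the Projections

Let $(\lambda_j,u_j)$ and $(\tau_j,v_j)$ be orthonormal eigensystems of $\Sigma$ and $T$, in decreasing order of eigenvalue. Ties are broken arbitrarily. The rrLDA, PCA and LOL subspaces are

$$U_d=\operatorname{span}(u_1,\dots,u_d),\qquad V_d=\operatorname{span}(v_1,\dots,v_d),\qquad L_k=M+U_k ,$$

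where $1\le d\le p$ and $0\le k<p$. Since $T\succeq\Sigma$, we have $\tau_d\ge\lambda_{k+1}$ whenever $d\le k+1$.

If $z\perp L_k$, then $Bz=0$ and $z\in\operatorname{span}(u_{k+1},\dots,u_p)$. Therefore

$$Tz=\Sigma z,\qquad z^\top Tz\le\lambda_{k+1}|z|^2,\qquad |Tz|^2\le\lambda_{k+1}\,z^\top Tz .\tag{2}$$

These definitions and facts apply to any positive semidefinite $\Sigma$ and $B$. We state Lemmas 1 and 2 in that generality, for use in Section C.4.

The sample subspaces $\hat V_d$ and $\hat L_k$ are defined in the same way from the sample class means, the class-centered sample covariance and the pooled sample covariance.

## C. Theorems and Proofs of the Main Result

### C.1 Two classes

We prove the comparison with a remainder term, which will later absorb the sampling error.

**Lemma 1.** *Let $\Sigma\succeq0$, $B=mm^\top$ and $\theta=\lambda_d>0$. Let $v$ minimize $\ell$ over $V_d$, and let $w$ be its orthogonal projection onto $L_{d-1}$. Then*

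$$\ell(v)-\ell(w)\ge\theta\,|v-w|^2 .$$

*Proof.* Write $m_j$, $v(j)$, $w(j)$ for coordinates in the basis $(u_j)$. Since $m^\top v=m^\top w$, we must show that

$$\sum_j\Big[\lambda_j\big(v(j)^2-w(j)^2\big)-\theta\big(v(j)-w(j)\big)^2\Big]\ge0 .\tag{3}$$

Let $S=\{i\le d:m^\top v_i\ne0\}$. Then $v=\sum_{i\in S}\tau_i^{-1}(m^\top v_i)v_i$. The eigenvalue equation for $v_i$ reads

$$(\tau_i-\lambda_j)\,v_i(j)=(m^\top v_i)\,m_j .\tag{4}$$

For $j<d$ we have $w(j)=v(j)$, so these terms of (3) vanish.

For $j\ge d$ with $m_j=0$ we have $w(j)=0$. Since $\tau_i\ge\theta\ge\lambda_j$, equation (4) shows that $v(j)=0$ or $\lambda_j=\theta$. These terms also vanish.

The remaining indices form the set $I=\{j\ge d:m_j\ne0\}$, which we may assume is nonempty. For $i\in S$ and $j\in I$, equation (4) forces $\tau_i>\lambda_j$. Hence

$$v(j)=g(\lambda_j)\,m_j,\qquad g(\lambda)=\sum_{i\in S}\frac{(m^\top v_i)^2}{\tau_i(\tau_i-\lambda)} .$$

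The subspace $L_{d-1}$ is the orthogonal sum of $U_{d-1}$ and the line through $\sum_{j\in I}m_ju_j$. So $w(j)=\bar g\,m_j$ on $I$, where $\bar g\ge0$ is the average of $g(\lambda_j)$ over $I$ with weights $m_j^2$. The left side of (3) therefore equals

$$\sum_{j\in I}m_j^2\,\big(g(\lambda_j)-\bar g\big)\,h(\lambda_j),\qquad h(\lambda)=(\lambda+\theta)\bar g-(\theta-\lambda)g(\lambda).$$

On $[0,\max_{j\in I}\lambda_j]$ the function $g$ is nondecreasing. So is $h$, because each ratio

$$\frac{\theta-\lambda}{\tau_i-\lambda}=1-\frac{\tau_i-\theta}{\tau_i-\lambda}$$

is nonincreasing. Two nondecreasing functions of the same variable have nonnegative covariance, by Chebyshev's sum inequality. This proves (3). ∎

**Theorem 1.** *Let $C=2$ and $\delta=\mu_1-\mu_0\neq0$. For every $\Sigma\succ0$, all priors and every $d\le p$,*

$$\mathrm{Ch}(L_{d-1})\ge\mathrm{Ch}(V_d),$$

*with equality if and only if $V_d$ is lossless. The same holds if $V_d$ is spanned by $d$ leading eigenvectors of $\Sigma+\gamma\delta\delta^\top$, for any $\gamma>0$.*

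*Proof.* Take $m=\sqrt\gamma\,\delta$; PCA is the case $\gamma=\pi_0\pi_1$. By (1), $\min_W\ell=1/(1+\gamma J_W(\delta))$ for every subspace $W$. Lemma 1 now gives the inequality. If $V_d$ is lossless, equality follows.

Conversely, suppose equality holds. Then $v=w$ in Lemma 1. Also $S\ne\emptyset$, because $J_{L_{d-1}}(\delta)>0$. Thus $g$ is strictly increasing, and it is constant on $\{\lambda_j:j\in I\}$, so this set has at most one element. It follows that $\Sigma^{-1}\delta\in L_{d-1}$. Hence $L_{d-1}$ is lossless, and so is $V_d$. ∎

### C.2 Many classes

Let $\omega=1.657298\ldots$ be the unique real root of $2\omega^3-5\omega^2+4\omega-2=0$. Define

$$\rho=\frac{(2\omega-1)^2}{2\omega^2}=0.97525\ldots,\qquad\beta=\frac1\rho-1=0.02537\ldots$$

**Lemma 2.** *Let $\Sigma,B\succeq0$ and $\tau_d\ge\lambda_{k+1}>0$. For every $v\in V_d$, the orthogonal projection $w$ of $v$ onto $L_k$ satisfies*

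$$w^\top Tw\le(1+\beta)\,v^\top Tv .$$

*Proof.* Rescale so that $\lambda_{k+1}=1$, and put $z=v-w$. Orthogonality and (2) give

$$z^\top v=|z|^2,\qquad |Tz|^2\le z^\top Tz .\tag{5}$$

We combine these two constraints using Lagrange multipliers. Set

$$\xi=\omega(2-\omega)=0.5679\ldots,\qquad\kappa=\frac1{2\xi-1}>0,\qquad\eta=\kappa\xi^2 .$$

Direct expansion gives $\beta\kappa=(2\omega-1)^{-2}$. The cubic equation for $\omega$ is equivalent to $\eta=2\omega^2/(2\omega-1)$. Define the quadratic forms

$$q_\tau(a,b)=\beta\tau a^2+(2\tau-\eta)ab+\kappa(\tau-\xi)^2b^2 .$$

Note that $\kappa(\tau-\xi)^2=\kappa(\tau^2-\tau)-\tau+\eta$. Summing over the eigenbasis of $T$ and using $z^\top v=|z|^2$, we obtain

$$\sum_iq_{\tau_i}(v_i^\top v,\,v_i^\top z)=(1+\beta)v^\top Tv-w^\top Tw+\kappa\big(|Tz|^2-z^\top Tz\big).\tag{6}$$

The last term is nonpositive by (5). It therefore suffices to show that every summand on the left is nonnegative.

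If $\tau_i<1$, then $v_i^\top v=0$, and the summand is nonnegative. For $\tau\ge1$ the form $q_\tau$ is positive semidefinite, because $\beta\tau>0$ and

$$\begin{aligned}4\beta\kappa\,\tau(\tau-\xi)^2-(2\tau-\eta)^2&=\frac{4\big[\tau(\tau-\xi)^2-((2\omega-1)\tau-\omega^2)^2\big]}{(2\omega-1)^2}\\&=\frac{4(\tau-1)(\tau-\omega^2)^2}{(2\omega-1)^2}\ge0 .\end{aligned}\tag{7}$$

This completes the proof. ∎

**Theorem 2.** *Let $C\ge2$ and $d\le k+1$. The following hold for every model, every pair $c\ne c'$ and every contrast $f$.*

*(a) $\mathrm{Ch}_{cc'}(L_k)\ge\mathrm{Ch}_{cc'}(U_d)$.*

*(b) $\mathrm{Ch}_{cc'}(L_k)\ge\mathrm{Ch}_{cc'}(V_1)$ and $R^2_f(L_k)\ge R_f^2(V_1)$.*

*(c) With $\overline{\mathrm{Ch}}=\sum_{a\neq b}\pi_a\pi_b\mathrm{Ch}_{ab}(V_d)$,*

$$R^2_f(L_k)\ge\rho\,R_f^2(V_d),\qquad\mathrm{Ch}_{cc'}(L_k)\ge\frac{\mathrm{Ch}_{cc'}(V_d)}{1+\beta+4\beta\,\overline{\mathrm{Ch}}}.$$

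*Part (c) also holds for every $d>k+1$ with $\tau_d\ge\lambda_{k+1}$.*

*Proof.* Theorem 1 of [2] states that $J_{\operatorname{span}(\delta)+U_{d-1}}(\delta)\ge J_{U_d}(\delta)$ for every $\delta$. For $\delta=\delta_{cc'}$, the first subspace is contained in $L_k$. This gives (a).

For the other parts, write $v=w+z$ as in Lemma 2. The vectors $v$ and $w$ have the same inner product with every element of $M$, and $w^\top Bw=v^\top Bv$. So we need only compare variances.

If $v\in V_1$, then $z^\top Tv=\tau_1|z|^2$. By (2),

$$v^\top\Sigma v-w^\top\Sigma w=v^\top Tv-w^\top Tw=2\tau_1|z|^2-z^\top Tz\ge0 .$$

This gives (b).

The first inequality in (c) follows from (1) and Lemma 2. Lemma 2 also gives $w^\top\Sigma w\le(1+\beta)v^\top\Sigma v+\beta v^\top Bv$. The formula for $B$ in Appendix A shows that $v^\top Bv\le4\overline{\mathrm{Ch}}\,v^\top\Sigma v$ on $V_d$. The second inequality follows. ∎

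### C.3 Limits of the multi-class comparison

**Theorem 3.** *Fix $C$, $k$ and $d$.*

*(a) If $C\ge3$ and $2\le d\le k+1$, the infimum of $R_f^2(L_k)/R_f^2(V_d)$ over all models and contrasts with $R_f^2(V_d)>0$ equals $\rho$.*

*(b) In the same range, there is a sequence of models along which $\mathrm{Ch}(V_d)\to\infty$ while $\mathrm{Ch}(L_k)$ stays bounded. The Bayes error tends to zero after PCA and stays bounded away from zero after LOL.*

*(c) If $C\ge2$ and $d\ge k+2$, both $\mathrm{Ch}(L_k)/\mathrm{Ch}(V_d)$ and $R_f^2(L_k)/R_f^2(V_d)$ can be arbitrarily small. The same holds with $U_d$ in place of $V_d$.*

*All the examples can be taken with equal priors and affinely independent means.*

*Proof.* A *noise coordinate* means an extra Gaussian feature that is independent of the label and of all other features. Including one in a projection changes neither $\mathrm{Ch}$ nor $R^2_f$.

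**(a)** We first obtain equality in Lemma 2. Let $T_0=\operatorname{diag}(\xi,1,\omega^2)$ and $\phi(\tau)=(\eta-2\tau)/(2\beta\tau)$. By (7), $q_\tau(\phi(\tau)b,b)=0$ for $\tau\in\{1,\omega^2\}$. Also $q_\xi(0,b)=0$.

Since $\phi(1)=7.35\ldots>1$ and $\phi(\omega^2)<0$, we can define $z_1,z_2>0$ by

$$z_1^2=\frac{\omega^2(\omega^2-1)}{\xi(1-\xi)},\qquad z_2^2=\frac{z_1^2+1-\phi(\omega^2)}{\phi(1)-1}.$$

Put $z=(z_1,z_2,1)$, $v=(0,\phi(1)z_2,\phi(\omega^2))$ and $w=v-z$. These choices give $|T_0z|^2=z^\top T_0z$ and $z^\top v=|z|^2$. Identity (6) then yields

$$w^\top T_0w=(1+\beta)\,v^\top T_0v .$$

Next we realize these vectors in a model. Set

$$\Sigma_0=\frac{T_0zz^\top T_0}{z^\top T_0z},\qquad B_0=T_0-\Sigma_0 .$$

Then $\|\Sigma_0\|=1$. By Cauchy–Schwarz, $B_0$ is positive semidefinite with range $M=z^\perp$. Let $m$ be the orthogonal projection of $T_0w$ onto $M$. Since $w\in M$, we have $m^\top v=m^\top w=w^\top T_0w$, and

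$$\max_{0\neq y\in M}\frac{(m^\top y)^2}{y^\top T_0y}=w^\top T_0w=\rho\,\frac{(m^\top v)^2}{v^\top T_0v}.\tag{8}$$

For small $s>0$, take $\Sigma=\Sigma_0+sI$ and $B=(1+s)B_0$. This $B$ is the covariance of $C$ equally likely means that form a linear image of a regular polygon. Choose a contrast whose vector is proportional to $m$.

On $\operatorname{span}(e_2,e_3)$ we have $T_0\succeq I$, and $B_0$ is positive definite there because $z_1\ne0$. So the second eigenvalue of $T=T_0+sI+sB_0$ exceeds $1+s=\|\Sigma\|$. The third eigenvalue tends to $\xi<1$.

Append $k$ noise coordinates with distinct variances strictly between $1+s$ and that second eigenvalue. Apart from noise coordinates, $L_k$ equals $M$, and $V_d$ is a plane that converges to $\operatorname{span}(e_2,e_3)$ as $s\to0$. The limiting plane contains $v$. By (8), the limiting ratio is at most $\rho$. Theorem 2(c) gives the reverse inequality.

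**(b)** In $\mathbb R^3$, take equal priors and

$$\mu_c=A\,(c,\;c(c-1),\;0),\qquad\Sigma=yy^\top+sI,\qquad y=(1,0,1),\qquad 0<s<1 .$$

Then $M=\operatorname{span}(e_1,e_2)$ and $B_{12}>0$. Take $A$ large enough that both nonzero eigenvalues of $B$ exceed $4$.

Let $\nu$ be a unit eigenvector for the smallest eigenvalue of $yy^\top+B$. It does not depend on $s$. That eigenvalue is at most the $(3,3)$ entry, which is $1$. Hence $\nu^\top B\nu\le1$, and up to sign $\nu\to e_3$ as $A\to\infty$.

We claim that $\nu_2\ne0$. Otherwise the second row of the eigenvalue equation gives $B_{12}\nu_1=0$, so $\nu=\pm e_3$. But $(yy^\top+B)e_3=y$, so $e_3$ is not an eigenvector.

Let $v=\nu\times y$. Then $v^\top\delta_{10}=A\nu_2\ne0$. Every other pair of means differs in the second coordinate, and $v\to\pm e_2$ as $A\to\infty$. So we can fix $A$ with $v^\top\delta_{cc'}\ne0$ for all pairs.

Append $k$ noise coordinates with distinct variances in $(3,4)$. Apart from noise coordinates, $L_k=M$ and $V_d=\nu^\perp$. Since $v\in\nu^\perp$ and $v^\top\Sigma v=s|v|^2$, every $\mathrm{Ch}_{cc'}(V_d)$ tends to infinity as $s\to0$. The Bayes error after PCA therefore tends to zero.

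In contrast, $J_{L_k}(\delta_{10})=A^2/(1+s)\le A^2$. Classes $0$ and $1$ alone contribute at least $(2/C)\Phi(-A/2)$ to the Bayes error after LOL, where $\Phi$ is the standard normal distribution function.

**(c)** Take $p=d$, so that $U_d=V_d=\mathbb R^p$. For $0<s<1$, let

$$\Sigma=\operatorname{diag}(2I_k,\,1,\,s^4I_{d-k-1}),\qquad\mu_c=c\,\delta,\qquad\delta=se_{k+1}+s^2e_{k+2}.$$

Then $J_{\mathbb R^p}(\delta)\ge1$, while $J_{L_k}(\delta)=|\delta|^4/\delta^\top\Sigma\delta\le4s^2$. Here $\mathrm{Ch}=J/8$. For the standardized label, $R_f^2=\operatorname{Var}(Y)J/(1+\operatorname{Var}(Y)J)$. Let $s\to0$.

**Affine independence.** In any of these models, fix a maximal affinely independent set of means. For each remaining class, append a noise coordinate whose variance is below all existing eigenvalues, and move that class's mean by $\zeta>0$ along it. The means are now affinely independent. The new LOL subspace is the old one plus these coordinates. As $\zeta\to0$, the PCA subspace converges to the old one, because $\tau_d>\tau_{d+1}$ in the limit. All the quantities above therefore converge to their old values. ∎

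### C.4 Finite sample performance

We observe $n_c\ge1$ independent samples from class $c$. Put $n=\sum_cn_c$ and $\pi_c=n_c/n$. The quantity $R_f^2$ is always evaluated under the true distribution, including for sample subspaces.

Let $\chi_j=\min(1,\lambda_j/\lambda_d)$, with $\chi_j=0$ for $j>p$, and define

$$\varepsilon_n=\frac1n\sum_{j\le n}\chi_j+\Big(\frac1n\sum_{j>n}\chi_j^2\Big)^{1/2}.$$

Since $\chi_{n+1}\le r_d/n$, we have $\varepsilon_n\le2r_d/n$. Cauchy–Schwarz gives $\varepsilon_n\le\sqrt{2s_d/n}$. Below, $K$ denotes an absolute constant that may change from line to line.

**Theorem 4.** *Let $d\le\min(p,n-C)$ and $t\ge1$. For every $\Sigma\succ0$ and all means, the following hold with probability at least $1-e^{-t}$.*

*(a) If $C=2$, then*

$$R^2(\hat L_{d-1})\ge R^2(\hat V_d)-K\,(\varepsilon_n+t/n).$$

*(b) For every $C$, simultaneously for all contrasts $f$,*

$$R_f^2(\hat L_{d-1})\ge\rho\,R_f^2(\hat V_d)-K\sqrt{\varepsilon_n+(C+t)/n}.$$

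Because $\varepsilon_n\ge1/n$, integrating (a) over $t$ bounds the expected shortfall by $K\varepsilon_n$.

We use two standard estimates. Let $G$ have $N$ independent standard Gaussian columns, let $A\succeq0$, and let $t\ge1$. Each estimate holds with probability at least $1-e^{-t}/4$.

- **(G1)** If $\|A\|\le1$ and $\operatorname{tr}A+t\le N$, then
$$\|A^{1/2}(GG^\top/N-I)A^{1/2}\|\le K\sqrt{(\operatorname{tr}A+t)/N}.$$
- **(G2)** We have
$$\|G^\top AG-(\operatorname{tr}A)I\|\le K\big(\|A\|_F\sqrt{N+t}+\|A\|(N+t)\big).$$
In particular, $\|A^{1/2}G\|^2\le K(\operatorname{tr}A+\|A\|(N+t))$.

Estimate (G1) follows from [9] (Corollary 2 of the arXiv version). For (G2), a standard Gaussian vector $g$ satisfies $|g^\top Ag-\operatorname{tr}A|\le2\|A\|_F\sqrt s+2\|A\|s$ with probability at least $1-2e^{-s}$ [13, Lemma 1]. Apply this to $g=Ga$ for all $a$ in a $1/4$-net of the unit sphere of size at most $9^N$.

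*Proof of Theorem 4.* The plan is to apply Lemmas 1 and 2 to an auxiliary model built from a shifted Gram matrix, and then to transfer the conclusions to the true model.

Rescale so that $\lambda_d=1$, and put $\varepsilon=\varepsilon_n+(C+t)/n$. Since $R_f^2\in[0,1]$, we may assume that $\varepsilon$ is below a small absolute constant.

**Step 1: the data matrix.** Let $N=n-1$. Let $O\in\mathbb R^{n\times N}$ have orthonormal columns orthogonal to the constant vector, and put $X=[x_1,\dots,x_n]\,O/\sqrt n$. Then

$$X=X_0+Z,\qquad X_0=\mathbb EX,\qquad X_0X_0^\top=B,\qquad Z=\Sigma^{1/2}G/\sqrt n .$$

A contrast $f$ determines the unit vector $e=O^\top(f(y_i))_{i\le n}/\sqrt n$, and $m=X_0e$. Let $\Pi$ be the orthogonal projector onto the span of all such vectors. It has rank $C-1$, and $X_0=X_0\Pi$.

The pooled sample covariance is $XX^\top$, and the class-centered one is $X(I-\Pi)X^\top$. The sample mean differences span the range of $X\Pi$. Finally,

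$$\ell(w)=|e-X_0^\top w|^2+w^\top\Sigma w .\tag{9}$$

**Step 2: concentration.** Let $P$ be the orthogonal projector onto $F=M+U_{\min(n,p)}$, and let $Q=I-P$. Note that $QX_0=0$.

Let $\Sigma_F$ be the compression of $\Sigma$ to $F$, and put $A_1=\Sigma_F(\Sigma_F+I)^{-1}$. Then $\|A_1\|\le1$. Eigenvalue interlacing gives $\operatorname{tr}A_1\le\sum_{j\le n+C}\chi_j\le n\varepsilon$.

The columns of $\sqrt n(\Sigma_F+I)^{-1/2}PZ$ are independent $\mathcal N(0,A_1)$. Apply (G1) to this matrix, and (G2) to its restriction to the range of $\Pi$. Writing $\|w\|_+^2=w^\top\Sigma w+|w|^2$, we get, for all $w,w'\in F$,

$$|w^\top(ZZ^\top-\Sigma)w'|\le K\sqrt\varepsilon\,\|w\|_+\|w'\|_+,\qquad|\Pi Z^\top w|\le K\sqrt\varepsilon\,\|w\|_+ .\tag{10}$$

Normalizing by $n$ instead of $N$ costs only $1/n\le\varepsilon$.

Next put $A_2=\Sigma^{1/2}Q\Sigma^{1/2}$, so that $A_2\preceq\sum_{j>n}\lambda_ju_ju_j^\top$. Then $\|A_2\|\le\chi_{n+1}\le\varepsilon$ and $\|A_2\|_F\le\varepsilon\sqrt n$. We have $X^\top QX=G^\top A_2G/n$ and $\Sigma^{1/2}QX=A_2G/\sqrt n$. Applying (G2) to $A_2$ and to $A_2^2$ gives

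$$\big\|X^\top QX-n^{-1}(\operatorname{tr}A_2)I\big\|\le K\varepsilon,\qquad\|\Sigma^{1/2}QX\|\le K\varepsilon .\tag{11}$$

These four bounds hold together with probability at least $1-e^{-t}$. They do not involve $f$, and the rest of the proof is deterministic.

Put $\|w\|_*^2=w^\top Tw+|w|^2$. We have $XX^\top-T=X_0\Pi Z^\top+Z\Pi X_0^\top+ZZ^\top-\Sigma$. So (10) implies, for $w,w'\in F$,

$$|w^\top(XX^\top-T)w'|\le K\sqrt\varepsilon\,\|w\|_*\|w'\|_*,\qquad|w^\top(Xe-m)|\le K\sqrt\varepsilon\,\|w\|_* .\tag{12}$$

**Step 3: the auxiliary model.** By (11), there is a scalar $\sigma$ such that $E=X^\top QX-\sigma I$ satisfies $\varepsilon I\preceq E\preceq K\varepsilon I$. Define

$$H=X^\top X-\sigma I=X^\top PX+E\succ0 .$$

By the singular value decomposition, $\hat V_d=X\mathcal A_V$ and $\hat L_{d-1}=X\mathcal A_L$, where:

- $\mathcal A_V$ is spanned by $d$ leading eigenvectors of $X^\top X$;
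- $\mathcal A_L$ is spanned by the range of $\Pi$ and by $d-1$ leading eigenvectors of the compression of $X^\top X$ to $\ker\Pi$.

Neither subspace changes when $X^\top X$ is replaced by $H$. Consider the model on $\mathbb R^N$ with

$$\tilde\Sigma=H^{1/2}(I-\Pi)H^{1/2},\qquad\tilde B=H^{1/2}\Pi H^{1/2},\qquad\tilde T=H,\qquad\tilde m=H^{1/2}e .$$

If $a\in\ker\Pi$ is an eigenvector of the compression of $H$, then $H^{1/2}a$ is an eigenvector of $\tilde\Sigma$ with the same eigenvalue. This accounts for all nonzero eigenvalues of $\tilde\Sigma$. Hence the PCA and LOL subspaces of the auxiliary model are $H^{1/2}\mathcal A_V$ and $H^{1/2}\mathcal A_L$. Its loss at $H^{1/2}a$ is

$$\tilde\ell(a)=|e-Ha|^2 .$$

Let $\tilde\theta$ be the $d$th eigenvalue of $\tilde\Sigma$. Since $H\succeq X^\top PX$, it is at least the $d$th eigenvalue of $PZ(I-\Pi)Z^\top P$. For a unit vector $w\in U_d\subseteq F$, (10) gives

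$$w^\top Z(I-\Pi)Z^\top w\ge(1-K\sqrt\varepsilon)\,w^\top\Sigma w\ge\tfrac12 .$$

Thus $\tilde\theta\ge1/2$, and the $d$ leading eigenvalues of $H$ are at least $1/2$. Define the norm $\|a\|_H^2=|Ha|^2+a^\top Ha$. Then

$$|a|\le2|Ha|,\qquad\|a\|_H^2\le3|Ha|^2\qquad\text{for all }a\in\mathcal A_V.\tag{13}$$

**Step 4: transfer between the two losses.** Every $a\in\mathbb R^N$ satisfies

$$\sqrt\varepsilon\,|a|\le\|a\|_H,\qquad|PXa|\le\|a\|_H,\qquad|X^\top PXa|=|Ha-Ea|\le K\|a\|_H .$$

By (12),

$$\|PXa\|_*^2\le|X^\top PXa|^2+|PXa|^2+K\sqrt\varepsilon\,\|PXa\|_*^2 .$$

Therefore

$$\|PXa\|_*\le K\|a\|_H .\tag{14}$$

Let $\hat\ell(w)=|e-X^\top w|^2$. By (9), (11) and the triangle inequality,

$$\big|\ell(Xa)^{1/2}-\ell(PXa)^{1/2}\big|\le K\varepsilon|a|,\qquad\big|\hat\ell(PXa)^{1/2}-\tilde\ell(a)^{1/2}\big|\le|Ea|\le K\varepsilon|a| .$$

If $\|a\|_H\le12$, all four square roots are at most $K$. The same bounds then hold without the square roots.

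Moreover, $(\hat\ell-\ell)(w)=w^\top(XX^\top-T)w-2w^\top(Xe-m)$. So (12) gives, for $w,w'\in F$,

$$\big|(\hat\ell-\ell)(w)-(\hat\ell-\ell)(w')\big|\le K\sqrt\varepsilon\,\|w-w'\|_*\big(1+\|w\|_*+\|w'\|_*\big).$$

Write $\Delta(a)=\ell(Xa)-\tilde\ell(a)$. Combining these bounds with (14), we find that whenever $\|a\|_H,\|a'\|_H\le12$,

$$|\Delta(a)-\Delta(a')|\le K\sqrt\varepsilon\,\|a-a'\|_H+K\varepsilon\,(|a|+|a'|).\tag{15}$$

**Step 5: the best vector in sample PCA is bounded.** Choose $b\in\mathcal A_V$ such that $Xb$ minimizes $\ell$ over $\hat V_d$. Then $(Xb)^\top T(Xb)=R_f^2(\hat V_d)\le1$. By (11), $|T^{1/2}PXb|\le1+K\varepsilon|b|$. Using (12), (14) and then (13),

$$|Hb|\le|X^\top PXb|+K\varepsilon|b|\le1+K\varepsilon|b|+K\varepsilon^{1/4}\|b\|_H\le1+K\varepsilon^{1/4}|Hb| .$$

Hence $|Hb|\le2$. It follows that $|b|\le4$, $\|b\|_H\le4$ and $\tilde\ell(b)\le9$.

**Step 6: two classes.** Here $\Pi=ee^\top$, so $\tilde B=\tilde m\tilde m^\top$. Let $a_0$ minimize $\tilde\ell$ over $\mathcal A_V$. Lemma 1 provides $a\in\mathcal A_L$ such that $z=H^{1/2}(a_0-a)$ is orthogonal to the auxiliary LOL subspace and

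$$\tilde\ell(a_0)-\tilde\ell(a)\ge\tilde\theta|z|^2\ge\tfrac13\big(z^\top Hz+|z|^2\big)=\tfrac13\|a_0-a\|_H^2 .$$

The second inequality uses (2) and $\tilde\theta\ge1/2$. By Pythagoras and (13),

$$\tilde\ell(b)-\tilde\ell(a_0)=|H(b-a_0)|^2\ge\tfrac13\|b-a_0\|_H^2 .$$

Put $D=\|b-a\|_H$. Adding the two bounds gives $\tilde\ell(b)-\tilde\ell(a)\ge D^2/6$. In particular $D\le8$, so $\|a\|_H\le12$. Also $|a|\le4+D/\sqrt\varepsilon$. Now (15) yields

$$\ell(Xa)-\ell(Xb)\le-D^2/6+K\sqrt\varepsilon\,D+K\varepsilon\le K\varepsilon .$$

Since $Xa\in\hat L_{d-1}$, this proves (a).

**Step 7: many classes.** Let $H^{1/2}a_1$, with $a_1\in\mathcal A_L$, be the orthogonal projection of $H^{1/2}b$ onto the auxiliary LOL subspace. Then $e^\top Ha_1=e^\top Hb$ and $a_1^\top Ha_1\le b^\top Hb$. Lemma 2 gives $\rho|Ha_1|^2\le|Hb|^2$.

For $a=\rho a_1$ we therefore have $\|a\|_H\le\|b\|_H\le4$ and

$$1-\tilde\ell(a)=2\rho\,e^\top Hb-\rho^2|Ha_1|^2\ge\rho\big(1-\tilde\ell(b)\big).$$

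Since $\Delta(0)=0$, inequality (15) shows that $|\Delta(a)|$ and $|\Delta(b)|$ are at most $K\sqrt\varepsilon$. Hence $1-\ell(Xa)\ge\rho\,(1-\ell(Xb))-K\sqrt\varepsilon$, which proves (b). ∎

### C.5 The two-class rate is optimal

**Theorem 5.** *There are absolute constants $q_0$ and $c_0>0$ with the following property. Let $C=2$, and let $q$ be an integer with $\max(d,q_0)\le q\le c_0n$. Then there is a model with $r_d=n\varepsilon_n=d+q/2$ and $s_d=d+q/4$ in which, with probability at least $0.9$,*

$$R^2(\hat L_{d-1})\le R^2(\hat V_d)-\varepsilon_n/150 .$$

*Proof.* Take

$$\Sigma=\operatorname{diag}(2I_{d-1},\,1,\,\tfrac12I_q),\qquad m=a\,e_d,\qquad a^2=\frac q{32n}.$$

The rescaled sample mean difference is $\hat m=m+\zeta$, with $\zeta\sim\mathcal N(0,\Sigma/n)$. In this proof, $o(1)$ denotes a quantity bounded in absolute value by $K\sqrt{c_0}$.

For $q_0$ large, Gaussian and chi-square tail bounds and (G1) give an event of probability at least $0.9$ on which

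$$|\zeta_d|\le a,\qquad\sum_{j>d}\zeta_j^2\ge\frac q{4n}=8a^2,\qquad|\zeta|\le Ka,$$

and on which the two sample covariances are within $o(1)$ of $\Sigma$ and $T$ in operator norm. The relevant eigengaps are at least $1/2$. So the projectors onto $\hat V_d$ and onto the leading class-centered eigenspace $\hat U_{d-1}$ are within $o(1)$ of those onto $U_d$ and $U_{d-1}$.

Inserting the projection of $e_d$ onto $\hat V_d$ in (1) gives

$$R^2(\hat V_d)\ge(1-o(1))\,a^2 .$$

For LOL, subtract from $\hat m$ the element of $\hat U_{d-1}$ that has the same first $d-1$ coordinates, and call the result $y$. In the last $q+1$ coordinates, $y$ differs from $\hat m$ by a vector of norm $o(1)a$. Hence

$$y_d^2\le(4+o(1))a^2,\qquad\tfrac12\sum_{j>d}y_j^2\ge(4-o(1))a^2 ,$$

and so $y_d^2\le(\frac12+o(1))\,y^\top\Sigma y$.

Every $w\in\hat L_{d-1}$ has the form $\alpha y+u$ with $u\in\hat U_{d-1}$. The first $d-1$ coordinates of $u$ are those of $w$. So the last $q+1$ coordinates of $w$ differ from those of $\alpha y$ by a vector of norm $o(1)|w|$. Since $\frac12I\preceq\Sigma\preceq2I$, it follows that $w_d^2\le(\frac12+o(1))\,w^\top\Sigma w$. By (1),

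$$R^2(\hat L_{d-1})\le(\tfrac12+o(1))\,a^2 .$$

For $c_0$ small, the difference between the two values is at least $a^2/3=q/(96n)$. This exceeds $\varepsilon_n/150$, because $\varepsilon_n\le3q/(2n)$. ∎
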